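\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newenvironment{proof}{\noindent{\it Proof.}}{\hspace{\stretch{1}} $\square$\par\medskip}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{ssmptn}{Assumption}

\begin{document}

\title{A first-order proof that rank-deficient local minimizers\\ solve semidefinite convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Journ\'ee, Bach, Absil and Sepulchre showed that if a convex program in a
positive semidefinite matrix $X$ is factorized as $X=YY^T$, then a
rank-deficient local minimizer $Y$ yields a global solution. We give a short
proof of this theorem that uses no Lagrange multipliers, tangent spaces,
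second derivatives or duality. A rescaling of $X$ removes the equality
constraints. One then differentiates once in the direction of a rank-one
matrix, and averages. Under the constraints considered by those authors, the
rescaling comes from the quadratic formula, so that only elementary calculus
is needed. The cost has to be differentiable at one point only. We also show
that the nondegeneracy hypothesis implicit in the original statement cannot be
omitted.

\section{Introduction}
\label{sec:intro}
Large semidefinite programs are often solved by optimizing over a thin factor
of the matrix variable. This saves memory and time but destroys convexity, and
one needs a way to recognize that a local minimizer is global.

We consider the program
\begin{equation}
\label{eq:cvx}
\begin{array}{ll}
\underset{X\in\Sn}{\min} & f(X)\\
\text{s.t.} & \Tr(A_iX)=b_i,\quad i=1,\ldots,m,\\
& X\succeq 0,
\end{array}
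\end{equation}
where $\Sn$ is the space of real symmetric $n\times n$ matrices,
$A_i\in\Sn$, $b_i\in\R$, and $f:\Sn\to\R$ is convex and differentiable. Its
factorized form is
\begin{equation}
\label{eq:fac}
\begin{array}{ll}
\underset{Y\in\R^{n\times p}}{\min} & f(YY^T)\\
\text{s.t.} & \Tr(Y^TA_iY)=b_i,\quad i=1,\ldots,m.
\end{array}
\end{equation}
The main theorem of Journ\'ee, Bach, Absil and Sepulchre
\cite[Theorem~6]{JBAS} states that \emph{if $Y$ is a local minimizer of
(\ref{eq:fac}) and $\mathrm{rank}(Y)<p$, then $YY^T$ solves (\ref{eq:cvx})}.
Two conditions on the constraints are relevant.

\begin{ssmptn}
\label{as:li}
At the point $Y$ under study, the matrices $A_1Y,\ldots,A_mY$ are linearly
independent.
\end{ssmptn}

\begin{ssmptn}
\label{as:orth}
$A_iA_j=0$ whenever $i\neq j$.
\end{ssmptn}

Assumption~\ref{as:orth} is made throughout \cite{JBAS}. Under it, the
matrices $A_iY$ are mutually orthogonal, and Assumption~\ref{as:li} only says
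that $A_iY\neq0$ for each $i$, which is automatic if $b_i\neq0$. This
nondegeneracy is implicit in \cite{JBAS}, where the Karush--Kuhn--Tucker (KKT)
conditions are taken to be necessary and the formula for the multipliers
divides by $\Tr(Y^TA_i^2Y)$. We prove the theorem under Assumption~\ref{as:li}
alone. We also prove it under Assumption~\ref{as:orth} when at most one
indefinite $A_i$ has $A_iY=0$, and show that it can fail when two do.

The theorem goes back, for linear costs, to Burer and Monteiro \cite{BM03}.
The simplest proofs we know are those of Boumal, Voroninski and Bandeira
\cite[Proposition~3.1]{BVB} and Cifuentes \cite[Lemma~1]{Cif}, both written
for linear costs; see \cite{Bou,LKB} for twice differentiable ones. They
follow the plan of \cite{JBAS}. The first-order KKT conditions of
(\ref{eq:fac}) supply a dual matrix. The Hessian is computed and the
second-order necessary conditions are invoked. Testing them on the directions
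$vw^T$ with $Yw=0$ shows that the dual matrix is positive semidefinite.
Finally, duality for (\ref{eq:cvx}) gives optimality. The testing step is very
short, but it rests on the second-order theory of constrained optimization,
which requires feasible curves from the implicit function theorem, the
multiplier rule, and a second-order expansion of the Lagrangian.

The proof below keeps the direction $vw^T$ and does without the rest of this
plan. Its point is that feasibility can be restored by a matrix that depends
on $YY^T$ alone. The restored cost is then a function of $X$, and in this
variable the whole argument is of first order. Under Assumption~\ref{as:orth}
we quote nothing beyond the chain rule and the square root of a positive
semidefinite matrix. For general constraints we use the implicit function
theorem once.

Each ingredient has a precedent. Haeffele and Vidal \cite{HV} fill a zero
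column with a small vector to treat once differentiable losses, in regularized
factorizations without the equality constraints of (\ref{eq:fac}); theirs is
the argument closest to ours. The step $(1-t)X+tvv^T$ is that of Hazan's
conditional gradient method \cite{Haz}. Our rescaling is the retraction that
\cite{JBAS} uses for numerical purposes, read as a function of $X$. Composing
a cost with a map that corrects the constraints is the idea of constraint
dissolving \cite{XLT}, recently applied to matrices of bounded rank in
\cite{Pen}. Averaging over perturbations drawn from a feasible matrix appears,
at the level of the Hessian, in \cite{MMMO}. We have not found these
ingredients combined into a proof of the theorem.

After the notations of Section~\ref{sec:not}, the complete proof occupies
Sections~\ref{sec:scale} and~\ref{sec:main}. The rest of
Section~\ref{sec:opt} recovers the other optimality results of \cite{JBAS} and
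two later refinements. Section~\ref{sec:ex} specializes the argument to the
elliptope and the spectahedron, and Section~\ref{sec:deg} deals with
degenerate constraints.

\section{Notations}
\label{sec:not}
We write $\ip{U}{V}=\Tr(U^TV)$, and gradients refer to this inner product. The
equality constraints of (\ref{eq:cvx}) define the affine space
\[
\mathcal{A}=\{W\in\Sn:\ \ip{A_i}{W}=b_i,\ i=1,\ldots,m\}.
\]
A matrix $Z$ is thus feasible for (\ref{eq:fac}) exactly when
$ZZ^T\in\mathcal{A}$. From now on, $Y$ is a feasible point of (\ref{eq:fac})
and $X=YY^T$.

\section{Optimality conditions}
\label{sec:opt}

\subsection{Removing the equality constraints}
\label{sec:scale}

\begin{lmm}
\label{lmm:scale}
Under Assumption~\ref{as:li}, there is a smooth map $W\mapsto T_W$ from a
neighborhood of $X$ in $\Sn$ to $\Sn$ such that $T_WWT_W\in\mathcal{A}$, and
such that $T_W=I$ if $W\in\mathcal{A}$.
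\end{lmm}
\begin{proof}
We look for $T=I+\sum_j\alpha_jA_j$ solving the $m$ equations
$\ip{A_i}{TWT}=b_i$.

Under Assumption~\ref{as:orth}, $TA_iT=A_i+2\alpha_iA_i^2+\alpha_i^2A_i^3$.
The $i$th equation is therefore $c\alpha_i^2+2q\alpha_i=e$, with
$c=\ip{A_i^3}{W}$, $q=\ip{A_i^2}{W}$ and $e=b_i-\ip{A_i}{W}$. At $W=X$ we have
$e=0$ and $q=\ip{A_iY}{A_iY}>0$. Hence the root
\[
\alpha_i=\frac{e}{q+\sqrt{q^2+ce}}
\]
is smooth near $X$, and it vanishes on $\mathcal{A}$.

Without Assumption~\ref{as:orth}, the Jacobian of the equations with respect
to $\alpha$ at $(\alpha,W)=(0,X)$ has entries $2\ip{A_iY}{A_jY}$, and is
invertible by Assumption~\ref{as:li}. By the implicit function theorem, for
$W$ near $X$ there is a unique solution $\alpha$ near $0$, and it is smooth in
$W$. If $W\in\mathcal{A}$, uniqueness forces $\alpha=0$.
\end{proof}

We define the rescaled cost near $X$, and its gradient at $X$, by
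\begin{equation}
\label{eq:F}
F(W)=f(T_WWT_W),\qquad S=\nabla F(X).
\end{equation}
Note that $F=f$ on $\mathcal{A}$ near $X$.

\subsection{Rank-deficient local minimizers}
\label{sec:main}

\begin{thrm}
\label{thm:main}
Let $Y$ be a local minimizer of (\ref{eq:fac}) that satisfies
Assumption~\ref{as:li}. If $\mathrm{rank}(Y)<p$, then $X=YY^T$ solves
(\ref{eq:cvx}).
\end{thrm}
\begin{proof}
Take a unit vector $w\in\R^p$ with $Yw=0$. For $v\in\R^n$ and small $t\geq0$,
let
\[
Y_t=\sqrt{1-t}\;Y+\sqrt{t}\;vw^T,\qquad\text{so that}\qquad
X_t=Y_tY_t^T=X+t(vv^T-X).
\]
The matrix $T_{X_t}Y_t$ is feasible for (\ref{eq:fac}), has cost $F(X_t)$, and
tends to $Y$ as $t\to0$. Thus $F(X_t)\geq F(X)$ for small $t$, which gives
\begin{equation}
\label{eq:one}
\ip{S}{vv^T-X}\geq0.
\end{equation}
Let $W$ be feasible for (\ref{eq:cvx}). The segment from $X$ to $W$ lies in
$\mathcal{A}$, so $F$ agrees with the convex function $f$ on its initial part.
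Hence
\begin{equation}
\label{eq:two}
f(W)-f(X)\geq\ip{S}{W-X}.
\end{equation}
Finally, $W$ is the average of the matrices $vv^T$ over the $n$ columns $v$ of
$(nW)^{1/2}$. By (\ref{eq:one}), the right-hand side of (\ref{eq:two}) is
nonnegative.
\end{proof}

The differentiability of $f$ was used only at the point $X$.

\subsection{The dual matrix}
The proof did not require a formula for $S$. This matrix turns out to be the
dual matrix of \cite{JBAS}, whose Theorem~3 and Corollary~7 now follow.

\begin{thrm}
\label{thm:dual}
Let $Y$ be a local minimizer of (\ref{eq:fac}), of any rank, that satisfies
Assumption~\ref{as:li}. Then $S$ is the only matrix of the form
$\nabla f(X)-\sum_i\lambda_iA_i$ with $SY=0$. Moreover, $X$ solves
(\ref{eq:cvx}) if and only if $S\succeq0$.
\end{thrm}
\begin{proof}
Since $F-f$ vanishes on $\mathcal{A}$ near $X$, its gradient at $X$ is a
linear combination of the $A_i$. For every $Z$ near $Y$, the number $F(ZZ^T)$
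is the cost of the feasible point $T_{ZZ^T}Z$, which is also near $Y$. So $Y$
is an unconstrained local minimizer of $Z\mapsto F(ZZ^T)$, and the gradient
$2SY$ vanishes. Uniqueness follows from Assumption~\ref{as:li}.

In particular $\ip{S}{X}=0$. If $S\succeq0$, then (\ref{eq:two}), which does
not depend on the rank of $Y$, gives $f(W)-f(X)\geq\ip{S}{W}\geq0$ for all
feasible $W$. Conversely, if $X$ solves (\ref{eq:cvx}), then $[Y|0]$ is a
rank-deficient minimizer with $p+1$ columns and with the same $X$ and $F$.
Inequality (\ref{eq:one}) then reads $v^TSv\geq0$ for all $v$.
\end{proof}

\begin{crllr}
If $p\geq n$, then $YY^T$ solves (\ref{eq:cvx}) for every local minimizer $Y$
of (\ref{eq:fac}) that satisfies Assumption~\ref{as:li}.
\end{crllr}
\begin{proof}
Either Theorem~\ref{thm:main} applies, or $Y$ is square and invertible. In the
latter case $SY=0$ gives $S=0$, and Theorem~\ref{thm:dual} applies.
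\end{proof}

\subsection{Second-order critical points and constant rank}
The version of the theorem in \cite{BVB} weakens the hypotheses in two ways.
Both are covered by the same curve $Y_t$ and the same vector $w$.

First, local minimality may be replaced by second-order criticality. Suppose
that $f$ is twice differentiable. Suppose also that, for some $\lambda$, the
function $L(Z)=f(ZZ^T)-\sum_i\lambda_i(\ip{A_i}{ZZ^T}-b_i)$ has zero gradient
at $Y$ and a Hessian that is nonnegative on the directions orthogonal to all
$A_iY$. The matrix $vw^T$ is such a direction, and
$T_{X_t}Y_t=Y+\sqrt t\,vw^T+O(t)$. Therefore
\[
F(X_t)-F(X)=L(T_{X_t}Y_t)-L(Y)=\tfrac t2\,\nabla^2L(Y)[vw^T,vw^T]+o(t).
\]
This gives (\ref{eq:one}), the only step where minimality was used.

Second, Assumption~\ref{as:li} may be replaced by the condition that
$A_1Z,\ldots,A_mZ$ span a space of constant dimension $k$ for $Z$ near $Y$.
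Order the constraints so that $A_1Y,\ldots,A_kY$ are independent. For $j>k$,
choose $B=A_j-\sum_{i\leq k}c_iA_i$ with $BY=0$. Given $v\in\R^n$, let
$Z=Y+svw^T$ with $s\neq0$ small. Then $A_1Z,\ldots,A_kZ$ are still
independent, so $BZ=\sum_{i\leq k}d_iA_iZ$ for some $d$. Multiplying on the
right by $I-ww^T$ gives $0=\sum_{i\leq k}d_iA_iY$. Hence $d=0$ and $Bv=0$.
Since $v$ is arbitrary, $B=0$. The constraints with $j>k$ are thus redundant
in both programs, and Assumption~\ref{as:li} holds once they are deleted.

\section{Optimization on the elliptope and on the spectahedron}
\label{sec:ex}
The applications in \cite{JBAS} involve two feasible sets. For the elliptope,
which arises in the max-cut relaxation, the constraints are $X_{ii}=1$. Let
$\Diag(W)$ denote the diagonal part of $W$. Lemma~\ref{lmm:scale} is then the
usual passage from a covariance matrix to a correlation matrix:
\[
F(W)=f\big(\Diag(W)^{-1/2}\,W\,\Diag(W)^{-1/2}\big),\qquad
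S=\nabla f(X)-\Diag(\nabla f(X)X).
\]
For the spectahedron, which arises in sparse principal component analysis, the
constraint is $\Tr(X)=1$, and
\[
F(W)=f\big(W/\Tr(W)\big),\qquad S=\nabla f(X)-\ip{\nabla f(X)}{X}\,I.
\]
In both cases the formula for $F$ can replace Lemma~\ref{lmm:scale}, and the
few lines that prove Theorem~\ref{thm:main} are the entire argument.

The spectahedron also shows that differentiability at $X$ is needed. Take
$n=3$, $p=2$ and the convex cost $f(W)=-\lambda_{\min}(W)$. All feasible
factors have cost $0$, so those of rank one are rank-deficient minimizers.
However, $f(I/3)=-1/3$.

\section{Degenerate constraints}
\label{sec:deg}
We now keep Assumption~\ref{as:orth} and drop Assumption~\ref{as:li}. Let
$D=\{i:A_iY=0\}$, and note that $b_i=0$ for $i\in D$. The proof of
Theorem~\ref{thm:main} extends through a better choice of the vectors $v$,
borrowed from the proof of the S-lemma in \cite{BN}.

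\begin{thrm}
\label{thm:deg}
Under Assumption~\ref{as:orth}, let $Y$ be a local minimizer of (\ref{eq:fac})
with $\mathrm{rank}(Y)<p$. If at most one of the matrices $A_i$, $i\in D$, is
indefinite, then $X=YY^T$ solves (\ref{eq:cvx}).
\end{thrm}
\begin{proof}
Build $T$, $F$ and $S$ from the constraints outside $D$, which satisfy
Assumption~\ref{as:li}. Inequality (\ref{eq:two}) holds as before. For
$i\in D$ we have $TA_iT=A_i$, hence
$\ip{A_i}{T_{X_t}X_tT_{X_t}}=t\,v^TA_iv$. So (\ref{eq:one}) holds for every
$v$ such that $v^TA_iv=0$ for all $i\in D$. It remains to write a feasible $W$
as an average of matrices $vv^T$ of this kind.

Write $W=VV^T$ with $V\in\R^{n\times n}$. For $i\in D$, the matrix $V^TA_iV$
has trace zero, so it vanishes if $A_i$ is positive or negative semidefinite.
If one $A_i$ with $i\in D$ is indefinite, we make $V^TA_iV$ diagonal by
multiplying $V$ on the right by an orthogonal matrix. Each vector $v=V\xi$
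with $\xi\in\{-1,1\}^n$ now satisfies $v^TA_iv=\Tr(V^TA_iV)=0$ for all
$i\in D$, and the average of $vv^T$ over $\xi$ is $W$.
\end{proof}

With two indefinite matrices the conclusion can fail. Our example is built on
the Clauser--Horne--Shimony--Holt inequality and its violation \cite{CHSH}.

\begin{thrm}
\label{thm:cex}
For each $n\geq5$ there is a program (\ref{eq:cvx}) with a convex quadratic
cost that satisfies Assumption~\ref{as:orth} and has a solution of rank at
most five, while (\ref{eq:fac}) with $p=2$ has a global minimizer $Y$ of rank
one such that $YY^T$ does not solve (\ref{eq:cvx}).
\end{thrm}
\begin{proof}
Take the constraints $W_{11}-W_{22}=0$, $W_{33}-W_{44}=0$ and $W_{55}=1$,
which satisfy Assumption~\ref{as:orth}. Let
\[
g(W)=\frac12\sum_{j\leq4}W_{jj}-W_{13}-W_{14}-W_{23}+W_{24},\qquad
f(W)=g(W)+\sum_{j\leq4}W_{j5}^2+(\Tr(W)-1)^2.
\]
The cost is coercive on the feasible set, so (\ref{eq:cvx}) has a solution.
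Setting the rows and columns after the fifth to zero keeps it feasible and
does not increase $f$. Some solution therefore has rank at most five.

For $y\in\R^n$, let $\delta(y)=\frac12(|y_1^2-y_2^2|+|y_3^2-y_4^2|)$. With
$a=\max(|y_1|,|y_2|)$ and $b=\max(|y_3|,|y_4|)$, we have
\[
y_1(y_3+y_4)+y_2(y_3-y_4)\leq2ab\leq a^2+b^2=\frac12\sum_{j\leq4}y_j^2+\delta(y),
\]
that is, $g(yy^T)\geq-\delta(y)$. Let $Z=[u|y]\in\R^{n\times2}$ be feasible.
After a rotation, which does not change $ZZ^T$, its fifth row is $(1,0)$. Then
$(ZZ^T)_{j5}=u_j$, and the first two constraints give $\delta(y)=\delta(u)$.
Hence
\[
f(ZZ^T)\geq-2\delta(u)+\sum_{j\leq4}u_j^2\geq0.
\]
The matrix $Y=[e_5|0]$, where $e_5$ is the fifth coordinate vector, has cost
$0$ and is thus a global minimizer of (\ref{eq:fac}).

Now let $C$ be the Gram matrix of the unit vectors $(1,0)$, $(0,1)$,
$(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$, padded with zeros to size $n\times n$. The
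matrix $W=\varepsilon C+e_5e_5^T$ is feasible for (\ref{eq:cvx}), and
$f(W)=(2-2\sqrt2)\varepsilon+16\varepsilon^2<0$ for small $\varepsilon>0$.
\end{proof}

\section{Conclusion}
A spare column lets $X$ move towards any rank-one positive semidefinite
matrix, and a rescaling restores the constraints without raising the rank.
Since every feasible matrix is an average of such rank-one matrices, one
derivative of the rescaled cost proves that a rank-deficient local minimizer
is global. The dual matrix on which earlier proofs are built is the gradient
of this rescaled cost.

\end{document}
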